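# Sharp Bounds for Multiclass Learning with Selective Labels from Multiple Decision-makers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multiclass classification when a label is recorded only if one of several randomly assigned decision-makers approves the case. Chen, Li and Mao (2025) bound the class probabilities in this setting, given prior bounds on those probabilities conditional on an unobserved confounder, and state that their bounds are tight. We show that their feasible region is sharp for all data if and only if the prior bounds define a simplex. Otherwise, their minimax classifier can have excess risk arbitrarily close to one even when the Bayes classifier is identified. We derive the sharp identified set and the sharp worst-case risk for all prior bounds. We then give nested linear programs, of size $O(JK^n)$ for $J$ decision-makers and $K$ classes, that start at the earlier region and converge to the sharp one. Their worst-case error, measured in total variation of the observed distribution, is determined exactly for every $n$ and is at most $1/(4\sqrt n)$. Finally, a quasi-linear reduction from 3SAT shows that approximating the sharp bounds within a fixed constant is NP-hard, and gives a conditional lower bound that matches the exponent in our running time.

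## 1 Introduction

A lender learns whether a loan is repaid on time, repaid late or written off only if it grants the loan. A court learns how a defendant behaves on release only if it grants bail. The people who make these decisions see information that the records omit, so the labeled cases can differ from the population in unknown ways.

Random assignment of cases to decision-makers helps, because each decision-maker reveals a different part of the same population. Chen, Li and Mao (2025), henceforth CLM, treat the assignment as an instrumental variable (IV). They assume that the probability of each class, given all observed and unobserved features, lies in a known interval. Each decision-maker then yields a bound on each class probability. Their Theorem 5.2 intersects these bounds, and their Theorem 5.3 converts the result into a worst-case classification risk.

Intersection requires only that all decision-makers face the same distribution of labels. Under random assignment they also face the same distribution of *unobserved features*. This paper determines when the second requirement adds information, how much it can add, and what it costs to compute.

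**Main Contributions** In Section 4 we give the sharp identified set and worst-case risk (Theorem 4.1). We characterize the prior bounds under which CLM's region is sharp (Theorem 4.3) and show that the loss from using it can approach the largest possible excess risk (Theorem 4.4). In Section 5 we construct a hierarchy of tractable bounds whose first level is CLM's region, and we find the exact worst-case error of every level (Theorem 5.1). We complement it with a hardness result (Theorem 5.2). Section 6 applies the bounds to cost-sensitive learning. The main proofs are in the appendices.

**Notations** Throughout, $[n]=\{1,\dots,n\}$, $s^+=\max\{s,0\}$, and $\wedge,\vee$ denote minimum and maximum. The $k$-th unit vector is $e_k$, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors hold coordinatewise.

## 2 Related Work

**Selective Labels** Lakkaraju et al. (2017) use differences between judges to evaluate predictors, and Rambachan et al. (2022) bound predictive performance for binary labels. Pu and Zhang (2021) and Hruza et al. (2026) learn minimax treatment rules from given bounds. The closest work is CLM, whose model and learning objective we adopt.

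**Sharp IV Bounds** Without prior bounds, the sharp set for a missing outcome with an instrument is known (Manski, 2003; see also Kitagawa, 2021), and it agrees with CLM's region. Song et al. (2024) characterize the categorical IV model. Boushehrian et al. (2026) show that sharp descriptions of that model can need exponentially many inequalities. Olivas-Martinez and Tchetgen Tchetgen (2026) and Qi and Xiong (2026) add restrictions on *selection* probabilities, and the latter also find that a shared latent law can cut down an intersection of separate bounds. These results do not cover restrictions on *label* probabilities given an unrestricted latent variable. Our exact program follows the response-type method of Balke and Pearl (1997).

**Compatibility and Hierarchies** Our identification problem resembles joint measurability in general probabilistic theories. Theorem 4.3 is a counterpart of Plávala's (2016) theorem that all measurements are compatible exactly when the state space is a simplex. Our hierarchy uses symmetric extensions (Doherty et al., 2004). Errors of order $n^{-1/2}$ for such extensions are known from information-theoretic arguments (Brandão and Harrow, 2013; Zeiss et al., 2026). To obtain the exact constant, we replace those arguments by Cover's (1966) potential for sequential prediction.

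**Computational Hardness** Avis et al. (2004) show that exact membership in the related Bell polytope is NP-complete under Turing reductions. We need a constant gap and an almost linear number of classes. Our reduction uses the conflict graph of Feige et al. (1996) and the random recoloring of Goldreich et al. (1991). The idea of making marginals computable without knowing a witness appears in Broadbent and Grilo (2020).

## 3 Problem Formulation

A unit has observed features $X$, unobserved features $U$ and a true label $Y^\star\in[K]$. It is assigned to a decision-maker $Z\in[J]$, who makes a decision $D\in\{0,1\}$. We observe $(X,Z,D)$, and we observe $Y^\star$ only when $D=1$. Every value of $Z$ has positive probability given $X$.

Let $\eta^\star_k(x)=\mathbb P(Y^\star=k\mid X=x)$, and let $s^\star$ be the Bayes classifier. A classifier $t$ has excess risk
$$\mathcal R(t,s^\star)=\mathbb E\big[\max_j\eta^\star_j(X)-\eta^\star_{t(X)}(X)\big].$$

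### 3.1 Latent Models

**Assumption 3.1 (IV structure).** $Z\perp(U,Y^\star)\mid X$ and $D\perp Y^\star\mid X,U,Z$.

**Assumption 3.2 (Prior bounds).** For known measurable functions $a_k,b_k$ with values in $[0,1]$, we have $a_k(X)\le\mathbb P(Y^\star=k\mid X,U)\le b_k(X)$.

CLM state the second independence without $Z$. The version above is the one that their causal graph implies and their proofs use. They also assume *relevance*, $Z\not\perp D\mid X$, and *overlap*, $\mathbb P(D=1\mid X,U)>0$. We call a model *regular* if it satisfies both. Relevance is a property of the observed distribution, and Proposition 4.2 accounts for overlap.

We fix $X=x$ and suppress it unless we average over $X$. Define
$$Q=\Big\{q: a\le q\le b,\ \sum_kq_k=1\Big\},\qquad C=\big\{v\ge0:\|v\|_1a\le v\le\|v\|_1b\big\}.$$
We assume $Q\neq\emptyset$, so $C$ is the cone over $Q$. Let $V$ be the vertex set of $Q$. The data are the vectors $p=(p_z)_{z\in[J]}$ with $p_{zk}=\mathbb P(D=1,Y^\star=k\mid Z=z)$.

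Under the two assumptions, a *model* consists of a law for $U$, a label distribution $q(U)\in Q$ and decision rules $d_z(U)\in[0,1]$. It generates
$$\eta=\mathbb E[q(U)],\qquad p_z=\mathbb E[d_z(U)q(U)].$$
The *identified set* $H(p)$ consists of the vectors $\eta$ of all models that generate $p$. We call $p$ *compatible* if $H(p)\ne\emptyset$.

For nonempty compact sets $T(x)$ of probability vectors, define the weights and the worst-case excess risk
$$w_k(T)=\max_{\eta\in T}\max_j(\eta_j-\eta_k),\qquad \overline{\mathcal R}[T](t)=\mathbb E\big[w_{t(X)}(T(X))\big].$$

### 3.2 The Existing Bounds

CLM's bounds on $\eta^\star_k$ are
$$l_k=\max_z\{p_{zk}+a_k(1-\|p_z\|_1)\},\qquad u_k=\min_z\{p_{zk}+b_k(1-\|p_z\|_1)\}.$$
Their region $S(p)$ is the set of probability vectors with $l\le\eta\le u$. Equivalently, for a probability vector $\eta$,
$$\eta\in S(p)\iff \eta-p_z\in C\ \text{ for all }z.\tag{1}$$
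Hence $H(p)\subseteq S(p)$. They learn a classifier by minimizing $\overline{\mathcal R}[S]$, and their Theorem 5.3 gives
$$w_k(S)=\max_{j\ne k}(\tilde u_j-\tilde l_k)^+,\quad \tilde u_j=u_j\wedge\Big(1-\sum_{i\ne j}l_i\Big),\quad \tilde l_k=l_k\vee\Big(1-\sum_{i\ne k}u_i\Big).\tag{2}$$

## 4 Sharp Partial Identification of Classification Risk

**The Identified Set** We first reduce the unknown law of $U$ to finitely many variables.

**Theorem 4.1 (Sharp identification).** *For a probability vector $\eta$, the following are equivalent.*

1. *$\eta\in H(p)$.*
2. *There are $v_A\in C$, for $A\subseteq[J]$, with $\sum_Av_A=\eta$ and $\sum_{A\ni z}v_A=p_z$ for all $z$.*
3. *There are numbers $0\le\mu_{zv}\le\lambda_v$, for $v\in V$, with $\sum_v\lambda_vv=\eta$ and $\sum_v\mu_{zv}v=p_z$ for all $z$.*

*For every classifier $t$, the maximum of $\mathcal R(t,s^\star)$ over distributions that satisfy Assumptions 3.1 and 3.2 and generate the observed data is $\overline{\mathcal R}[H](t)$. This is at most $\overline{\mathcal R}[S](t)$.*

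Since $Q$ has at most $K2^{K-1}$ vertices, the sharp bounds and weights are values of linear programs of size $2^{J\wedge K}\operatorname{poly}(J,K)$.

To impose overlap, call a vertex $v$ *idle* if $\sum_z\mu_{zv}=0$ in every solution of the system in part 3, with $\eta$ ranging over probability vectors.

**Proposition 4.2 (Overlap).** *Delete idle vertices repeatedly until none remain. The probability vectors that solve the reduced system form the closure of the identified set under overlap. No vertex is deleted if, in some model generating $p$, there is positive probability that $D=1$ and $q(U)$ lies in the relative interior of $Q$.*

**When the Existing Bounds Are Sharp** CLM's tightness argument treats one class indicator at a time. It does not construct a single $U$ that works for all classes, and such a $U$ need not exist.

**Example 1.** Let $K=3$, $J=2$, $a=0$ and $b=(\frac12,\frac12,1)$. One third of the units have $q(U)=(0,\frac12,\frac12)$, and the rest have $q(U)=(\frac12,\frac12,0)$. The first decision-maker labels exactly the first group, and the second labels exactly the second. Then $S(p)$ allows every $\eta_2\in[\frac13,\frac12]$. However, the two labeled distributions are distinct vertices of $Q$, so in any model the two labeled groups are disjoint. Together they exhaust the population, and $\eta_2=\frac12$ is identified.

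**Theorem 4.3 (Sharpness criterion).** *Fix $Q$ and any $J\ge2$.*

1. *If $Q$ is a simplex, then $H(p)=S(p)$ for every compatible $p$.*
2. *Otherwise, there is a regular model for which $H(p)$ is a single point and $S(p)$ contains a nondegenerate segment.*

*Suppose $a_k<b_k$ for all $k$ and $\|a\|_1<1<\|b\|_1$. Then $Q$ is a simplex if and only if $K=2$ or*
$$\min_k(b_k-a_k)\ge(1-\|a\|_1)\wedge(\|b\|_1-1).\tag{3}$$

Thus CLM's region is sharp for binary labels, and for the uninformative choice $a=0$, $b=\mathbf 1$ used in their experiments. For $K\ge3$, condition (3) fails for every symmetric band $a=q^0-r$, $b=q^0+r$ with all $r_k>0$ around a probability vector $q^0$.

**The Cost for Classification** Excess risk never exceeds one. The information lost in $S$ can cost almost that much.

**Theorem 4.4 (Maximal loss).** *Let $J=K\ge6$, $a=0$ and $b_k=1-1/K$. There is a regular model in which minimizing $\overline{\mathcal R}[H]$ gives the Bayes classifier, while minimizing $\overline{\mathcal R}[S]$ gives a classifier with true excess risk at least $1-5/K$.*

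## 5 Tractable Bounds and Computational Limits

The exact programs are large when both $J$ and $K$ are large. We therefore seek smaller valid bounds, and we measure their slack by how far the data must move for a reported value to become attainable.

Each $p_z$ defines a distribution on $[K]\cup\{\text{unlabeled}\}$. Let $\tau(p_z,p'_z)$ be the total variation distance between two such distributions, and set
$$H^\varepsilon(p)=\bigcup\big\{H(p'):\max_z\tau(p_z,p_z')\le\varepsilon\big\}.$$
Every point of $H^\varepsilon(p)$ comes from a model that satisfies both assumptions exactly and fits each decision-maker within $\varepsilon$. By Theorem 4.1, the attainable pairs $(p,\eta)$ form a compact set. Hence $H^\varepsilon(p)$ decreases to $H(p)$ as $\varepsilon\downarrow0$.

### 5.1 A Hierarchy of Linear Programs

Consider $n$ hypothetical labels drawn independently from the same $q(U)$. Given the decision and any $n-1$ of these labels, the law of the remaining label still lies in $Q$. We retain only this property and symmetry.

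Let $H_n(p)$ be the set of probability vectors $\eta$ for which there are permutation-symmetric arrays $\lambda,\mu_1,\dots,\mu_J$ on $[K]^n$ such that, for every $z$,
$$\begin{gathered}\mu_z(\mathbf k,\cdot)\in C,\qquad(\lambda-\mu_z)(\mathbf k,\cdot)\in C\qquad\text{for all }\mathbf k\in[K]^{n-1},\\ \sum_{\mathbf k}\mu_z(\mathbf k,\cdot)=p_z,\qquad\sum_{\mathbf k}\lambda(\mathbf k,\cdot)=\eta.\end{gathered}\tag{4}$$
This linear system has $O(JK^n)$ variables and constraints. By (1), $H_1(p)=S(p)$ for compatible $p$. Define
$$\kappa_n=\max_{\theta\in[0,1]}\mathbb E\Big[\Big(\frac{\operatorname{Binomial}(n,\theta)}n-\theta\Big)^+\Big]\le\frac1{4\sqrt n}.$$
The inequality holds because the expected positive part of a centered variable is at most half its standard deviation.

**Theorem 5.1 (Exact error of every level).** *For all $J,K,a,b,p$ and $n\ge1$,*
$$H(p)\subseteq H_{n+1}(p)\subseteq H_n(p)\subseteq H^{\kappa_n}(p).$$
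*In particular, $\bigcap_nH_n(p)=H(p)$. For every $n$ and every $\varepsilon<\kappa_n$, there is an instance with $H_n(p)\not\subseteq H^\varepsilon(p)$.*

The error does not depend on the number of classes, the number of decision-makers or the prior bounds. Its first values are $\kappa_1=\frac14$, $\kappa_2=\frac4{27}$ and $\kappa_3=\frac18$. The constant is optimal over all data: our extremal instances are incompatible data that level $n$ fails to reject. Particular instances can converge much faster. In Example 1, $H_2(p)=H(p)$.

### 5.2 Computational Limits

The next result holds even when the assumptions are known to be correct.

**Theorem 5.2 (Hardness).** *There are rational constants $c,\theta\in(0,1)$ and a deterministic polynomial-time map from 3-CNF formulas with $N$ clauses to rational instances $(a,b,p)$ with $K\le N(\log N)^{O(1)}$, such that $p$ is always generated by a regular model and the following hold.*

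1. *If the formula is satisfiable, some regular model generating $p$ has $\eta_1=1-\theta$.*
2. *If it is unsatisfiable, every $\eta\in H^{c/\sqrt K}(p)$ has $\eta_1\le1-\theta-c$.*

Call $\hat u$ an *$\varepsilon$-sharp upper bound* if $\max_{H(p)}\eta_1\le\hat u\le\max_{H^\varepsilon(p)}\eta_1$. Let $L$ be the bit length of a compatible instance.

**Corollary 5.3.** *For $\varepsilon\in(0,1)$, an $\varepsilon$-sharp upper bound can be computed in time $L^{O(\varepsilon^{-2})}$. If time $L^{O(\varepsilon^{-2+\nu})}$ sufficed for some $\nu\in(0,1)$, then 3SAT could be decided in time $2^{O(N^{1-\nu/3})}$. Approximating the sharp upper bound itself within $c/3$ is NP-hard.*

*Proof.* For the first claim, maximize $\eta_1$ over $H_n(p)$ with $n=\lceil1/(16\varepsilon^2)\rceil$. For the second, apply Theorem 5.2 with $\varepsilon=c/\lceil\sqrt K\rceil$, which gives running time $2^{O(K^{1-\nu/2}\log N)}$. The third follows from the gap $c$. ∎

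**Discussions** The exponent $2$ is therefore optimal unless 3SAT can be decided in time $2^{O(N^{1-\nu})}$ for some $\nu>0$. This hypothesis is weaker than the Exponential Time Hypothesis, which we do not assume; see MIT Hardness Group et al. (2026) on lower bounds of this form. Also, unless $\mathrm P=\mathrm{NP}$, no formula that can be evaluated in polynomial time gives the sharp bounds for all $a$ and $b$.

## 6 Cost-sensitive Learning with Sharper Weights

The risks above have the cost-sensitive form that CLM's learning algorithm takes as input, so only the weights need to change. Given an estimate $\hat p(x)$ and a tolerance $\varepsilon$, let $\widehat H(x)$ be the union of $H_n(p')$ over all $p'$ with $\max_z\tau(p'_z,\hat p_z(x))\le\varepsilon$. Use $Q$ if this union is empty. Each weight $w_k(\widehat H(x))$ is computed by $K$ linear programs of size $O(JK^n)$.

**Corollary 6.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose $\max_z\tau(\hat p_z(x),p_z(x))\le\varepsilon$ outside a set of $x$ of probability $\alpha$. If $\hat t$ minimizes $\overline{\mathcal R}[\widehat H]$ over a class $\mathcal T$ up to error $\zeta$, then*
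$$\mathcal R(\hat t,s^\star)\le\overline{\mathcal R}[H](\hat t)\le\inf_{t\in\mathcal T}\overline{\mathcal R}[H^{2\varepsilon+\kappa_n}](t)+2\alpha+\zeta.$$
*As $\varepsilon,\alpha,\zeta\to0$ and $n\to\infty$, the right side tends to the sharp minimax value $\inf_{t\in\mathcal T}\overline{\mathcal R}[H](t)$.*

*Proof.* Outside the exceptional set, Theorem 5.1 and the triangle inequality give $H\subseteq\widehat H\subseteq H^{2\varepsilon+\kappa_n}$. All weights lie in $[0,1]$, which yields the bound. By compactness, $\max_k\{w_k(H^r)-w_k(H)\}\to0$ at each $x$ as $r\downarrow0$. Dominated convergence gives the limit. ∎

Theorem 4.4 shows that weights based on $S$ do not have this consistency property.

## 7 Conclusion

With three or more classes, decision-makers can jointly reveal more than the intersection of their separate bounds. This is possible exactly when the prior bounds fail to define a simplex. We gave the sharp set, a hierarchy that approaches it with an exactly known worst-case error, and a reduction that limits faster methods. The results are theoretical. The practical size of the gain, and the best constant in Theorem 5.1 over compatible data alone, remain open.

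## A Supplements for Sharp Partial Identification

**Proof of Theorem 4.1.** Given a model, set
$$v_A=\mathbb E\Big[q(U)\prod_{z\in A}d_z(U)\prod_{z\notin A}(1-d_z(U))\Big].$$
These vectors satisfy part 2. Conversely, given part 2, let $U=A$ with probability $\|v_A\|_1$, and put $q(A)=v_A/\|v_A\|_1$ and $d_z(A)=\mathbb I\{z\in A\}$.

Next, given a model, write $q(U)=\sum_v\alpha_v(U)v$ using the convex weights of maximum entropy. Then $\lambda_v=\mathbb E\alpha_v$ and $\mu_{zv}=\mathbb E[d_z\alpha_v]$ satisfy part 3. Conversely, given part 3, let $U=v$ with probability $\lambda_v$, and put $q(v)=v$ and $d_z(v)=\mu_{zv}/\lambda_v$.

Since $\eta^\star(x)\in H(p(x))\subseteq S(p(x))$, it remains to attain $\overline{\mathcal R}[H](t)$. The solutions of part 2, with $\eta$ ranging over probability vectors, form a nonempty compact set. This set is uniformly bounded and has closed graph in $(a,b,p)$. By the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19), a continuous objective has a maximizer over it that is measurable in $x$. The same theorem makes the weights $\alpha_v$ measurable.

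Choose $(v_A(x))_A$ to maximize $\max_j\eta_j-\eta_{t(x)}$. Build the model above at each $x$, and draw $Z$ from its observed law given $X$, independently of $(U,Y^\star)$. This distribution generates the data and attains the bound. ∎

**Proof of Proposition 4.2.** A model with overlap gives a solution in which $\lambda_v>0$ implies $\sum_z\mu_{zv}>0$. By induction, no vertex used by this solution is ever deleted.

Conversely, suppose the reduced system is feasible. Averaging solutions gives one with $\sum_z\mu_{zv}>0$ for every remaining $v$. Mixing it with arbitrarily small weight into any other solution yields a model with overlap. The reduced solution set is compact, so the first claim follows.

For the last claim, the maximum-entropy weights are all positive on the relative interior of $Q$. The given model therefore shows that no vertex is idle. ∎

**Lemma A.1.** *Suppose $p_z=\pi_zv_z$ for $z\in I$, where the $v_z$ are distinct vertices of $Q$, $\pi_z>0$ and $\sum_{z\in I}\pi_z=1$. Then $H(p)\subseteq\{\sum_{z\in I}p_z\}$.*

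*Proof.* In any model generating $p$, the extreme point $v_z$ is the average of $q(U)$ with weights $d_z(U)/\pi_z$. Thus $q(U)=v_z$ almost surely on $\{d_z>0\}$, so $\mathbb P(q(U)=v_z)\ge\pi_z$. These events are disjoint and the $\pi_z$ sum to one, so equality holds for every $z\in I$. ∎

**Proof of Theorem 4.3.** *Part 1.* The vertices of the simplex $Q$ are linearly independent, because they are affinely independent and lie in $\{\sum_kq_k=1\}$. Let $p$ be compatible and $\eta\in S(p)$. Both $p_z$ and $\eta-p_z$ lie in $C$, so their unique coordinates in the vertex basis are nonnegative. The coordinates of $\eta$ and $p_z$ thus satisfy part 3 of Theorem 4.1.

*Part 2.* Let $K'$ be the number of coordinates that are not constant on $Q$. At a relative interior point, each of them lies strictly between its bounds, so $\dim Q=K'-1$. In the interior of an edge, exactly two coordinates lie strictly between their bounds. Every edge is therefore parallel to some $e_i-e_j$, which leaves at most $\binom{K'}2$ directions.

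Since $Q$ is not a simplex, it has more than $K'$ vertices, each on at least $K'-1$ edges. It has more than $\binom{K'}2$ edges, so two of them are parallel. Hence there are distinct vertices $v,v'$ and a vector $h\ne0$ with $v+h,v'+h\in Q$.

Let $q(U)$ equal $v$ with probability $\frac13$ and $v'$ with probability $\frac23$. Decision-maker 1 labels exactly the first type, and all others label exactly the second. This model is regular. Lemma A.1 gives $H(p)=\{\eta\}$ with $\eta=\frac13v+\frac23v'$. By (1), $\eta+sh\in S(p)$ for $0\le s\le\frac13$.

*Criterion.* Here $\dim Q=K-1$, and the case $K=2$ is immediate. Let $K\ge3$, and let $\bar e_k$ be the projection of $e_k$ onto $\mathbf 1^\perp$. Every inward facet normal of $Q$ is among the $\pm\bar e_k$.

A simplex has $K$ facet normals, any $K-1$ of which are independent, and a positive combination of all of them vanishes. So if $Q$ is a simplex, each $k$ occurs once. The only relation among the $\bar e_k$, up to scaling, is $\sum_k\bar e_k=0$, so all signs agree. Thus $Q$ is a simplex exactly when it equals $\{q\ge a,\sum_k q_k=1\}$ or $\{q\le b,\sum_k q_k=1\}$. The first case means $b_k-a_k\ge1-\|a\|_1$ for all $k$. The second means $b_k-a_k\ge\|b\|_1-1$ for all $k$. ∎

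**Proof of Theorem 4.4.** Take $X$ constant. Put $\delta=1/K$, $\beta=1-\delta$ and $v_{ij}=\beta e_i+\delta e_j$. For $i\ne j$, these are distinct vertices of $Q$.

Type 1 has probability $2/(K+1)$ and label distribution $v_{21}$. Each type $z\in\{2,\dots,K\}$ has probability $1/(K+1)$ and label distribution $v_{1z}$. Decision-maker $z$ labels exactly type $z$. The model is regular, and Lemma A.1 gives $H(p)=\{\eta^\star\}$. Minimizing $\overline{\mathcal R}[H]$ therefore gives the Bayes classifier.

Direct calculation gives
$$(K+1)\,l=(\beta,2\beta,\delta,\dots,\delta),\qquad (K+1)(\beta\mathbf 1-u)=(2\beta-2\delta,\beta,2\beta,\dots,2\beta).$$
Every $u_j$ exceeds $\frac12$, so $\tilde l=l$. Class 2 has the largest $l_j$ and the largest $u_j$, and hence the largest $\tilde u_j$. By (2), for $k\ne2$,
$$w_2(S)\le\tilde u_2-l_2<\tilde u_2-l_k\le w_k(S).$$
The minimizer of $\overline{\mathcal R}[S]$ thus predicts class 2. Its excess risk is at least
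$$\eta^\star_1-\eta^\star_2=\frac{(K-3)\beta+\delta}{K+1}=\frac{(K-2)^2}{K(K+1)}\ge1-\frac5K.\qquad∎$$

## B Supplements for the Hierarchy

Total variation is the largest difference in expectation of a $[0,1]$-valued function. Writing $\theta$ for the value of that function on unlabeled units gives
$$\tau(p_z,p'_z)=\max_{y\in\mathcal Y}\langle y,p_z-p_z'\rangle,\qquad \mathcal Y=\{f-\theta\mathbf 1:f\in[0,1]^K,\ \theta\in[0,1]\}.\tag{5}$$
The set $\mathcal Y$ is convex and compact.

**Proof of Theorem 5.1.** Any model gives a solution of (4) through $\lambda=\mathbb E[q^{\otimes n}]$ and $\mu_z=\mathbb E[d_zq^{\otimes n}]$. Summing out the first index turns a solution at level $n+1$ into one at level $n$. This proves the first two inclusions. Steps 1–3 prove the third, and Step 4 proves optimality.

**Step 1: a common latent variable.** Let $\eta\in H_n(p)$. Then $\lambda$ is the law of an exchangeable sequence $(Y_1,\dots,Y_n)$. Put $U=(Y_1,\dots,Y_{n-1})$, and let $q(U)$ be the conditional law of $Y_n$. By (4), $q(U)\in Q$ and $\mathbb Eq(U)=\eta$.

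For each $z$, we need a rule $d_z(U)\in[0,1]$ with $\tau(p_z,\mathbb E[d_zq])\le\kappa_n$. By (5) and the minimax theorem for bilinear functions, it suffices to find, for each $\theta\in[0,1]$ and each $y\in[-\theta,1-\theta]^K$, a rule $d(U)\in[0,1]$ with
$$\langle y,p_z\rangle\le\mathbb E[d(U)\,y_{Y_n}]+\kappa_n.\tag{6}$$
Let $s_i=\sum_{j\le i}y_{Y_j}$. Since $\mu_z$ is symmetric and $0\le\mu_z\le\lambda$,
$$\langle y,p_z\rangle=\frac1n\sum_{\mathbf k\in[K]^n}\mu_z(\mathbf k)\sum_iy_{k_i}\le\frac1n\mathbb E[s_n^+].\tag{7}$$

**Step 2: a pathwise inequality.** Let $\zeta_1,\dots,\zeta_n$ be independent centered Bernoulli$(\theta)$ variables. Following Cover's construction, define
$$\phi_i(s)=\mathbb E(s+\zeta_{i+1}+\dots+\zeta_n)^+,\qquad g_i(s)=\phi_i(s+1-\theta)-\phi_i(s-\theta).$$
Each $\phi_i$ is convex, nondecreasing and 1-Lipschitz, so $g_i\in[0,1]$. The chord of $\phi_i$ over $[s-\theta,s+1-\theta]$ has slope $g_i(s)$. Its value at $s$ is
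$$\theta\phi_i(s+1-\theta)+(1-\theta)\phi_i(s-\theta)=\phi_{i-1}(s).$$
Convexity gives $\phi_i(s_i)\le\phi_{i-1}(s_{i-1})+g_i(s_{i-1})y_{Y_i}$. Summing over $i$ and using $\phi_0(0)\le n\kappa_n$, we obtain
$$s_n^+\le n\kappa_n+\sum_{i=1}^ng_i(s_{i-1})\,y_{Y_i}.\tag{8}$$

**Step 3: exchangeability.** We have $\mathbb E[g_i(s_{i-1})y_{Y_i}]=\mathbb E[g_i(s_{i-1})y_{Y_n}]$ for every $i$. The rule $d=\frac1n\sum_ig_i(s_{i-1})$ is a function of $U$ with values in $[0,1]$. By (7) and (8), it satisfies (6).

**Step 4: optimality.** Let $\theta\in(0,1)$ attain $\kappa_n$, and put $\theta_0=\theta\wedge(1-\theta)$. Index the classes by $k\in\{0,1\}^J$, and let $\eta$ be the product Bernoulli$(\theta)$ law. Set $a=0$, $b_k=1\wedge(\eta_k/\theta_0)$ and $y_z(k)=k_z-\theta$. Define
$$\lambda=\eta^{\otimes n},\qquad\mu_z(k^1,\dots,k^n)=\lambda(k^1,\dots,k^n)\,\mathbb I\Big\{\sum_iy_z(k^i)>0\Big\},$$
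and let $p_z$ be the marginal of $\mu_z$.

Each nonzero slice of $\mu_z$ or $\lambda-\mu_z$ is proportional to $\eta$, to $\eta(\cdot\mid k_z=0)$ or to $\eta(\cdot\mid k_z=1)$. All three lie in $Q$. Hence $\eta\in H_n(p)$. Moreover, equality holds in (7) for $y=y_z$, so $\langle y_z,p_z\rangle=\kappa_n$.

The functions $y_z$ are orthogonal in $L^2(\eta)$, with squared norm $\theta(1-\theta)$. For $q\in Q$, Bessel's inequality gives
$$\sum_z\langle y_z,q\rangle^2\le\theta(1-\theta)\sum_k\frac{q_k^2}{\eta_k}\le\frac{\theta(1-\theta)}{\theta_0}\le1.$$
So the data $p'$ of any model satisfy
$$\frac1J\sum_z\langle y_z,p'_z\rangle\le\mathbb E\Big[\frac1J\sum_z|\langle y_z,q(U)\rangle|\Big]\le J^{-1/2}.$$
By (5), $\max_z\tau(p_z,p'_z)\ge\kappa_n-J^{-1/2}$. This exceeds $\varepsilon$ for large $J$. ∎

**Level two in Example 1.** Write $v=(0,\frac12,\frac12)$ and $v'=(\frac12,\frac12,0)$. Extremality and symmetry force $\mu_1=\frac13v\otimes v$ and $\mu_2=\frac23v'\otimes v'$. The vector $(\lambda-\mu_1)(2,\cdot)\in C$ has first coordinate $\lambda(2,1)\ge\mu_2(2,1)=\frac16$. Since $b_1=\frac12$, its total mass is at least $\frac13$. Hence $\eta_2\ge\frac13+\frac16=\frac12$. Also $\eta_1=\frac13$ and $\eta_2\le\frac12$ throughout $S(p)$, so $H_2(p)=H(p)$.

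## C Supplements for Computational Limits

### C.1 Auxiliary Results

We use three published results.

**(F1) Gap 3-coloring.** There are constants $d_G\ge3$ and $\delta\in(0,1)$, and a polynomial-time map from 3-CNF formulas with $N$ clauses to graphs of maximum degree at most $d_G$ with at most $N(\log N)^{O(1)}$ edges, with the following properties. Satisfiable formulas give 3-colorable graphs. For unsatisfiable formulas, every 3-coloring leaves at least a $\delta$ fraction of the edges monochromatic. This is the quasi-linear PCP theorem (Dinur, 2007), followed by the linear-size gap reductions to bounded-occurrence 3SAT and to 3-coloring (Papadimitriou and Yannakakis, 1991; Petrank, 1994; Bogdanov et al., 2002).

We may take $\delta$ rational and the graph simple and $d_G$-regular. To regularize, delete isolated vertices and take $2d_G$ copies. Then join the copies of each vertex $v$ by a $(d_G-\deg v)$-regular bipartite graph between the first and last $d_G$ copies. Shifting the colors on the last copies preserves colorability, and $\delta$ shrinks by a factor of at most $d_G$. Further disjoint copies make the number of edges exceed any given constant.

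**(F2) Four-wise independence.** One can construct, in time polynomial in $r$, a multiset of vectors in $\{\pm1\}^r$ whose uniform element has unbiased, four-wise independent coordinates (Alon et al., 1986).

**(F3) Mean central limit theorem.** Let $W$ be a sum of independent centered variables $W_r$, with total variance $s^2>0$. Let $\mathsf N$ be standard normal. For every 1-Lipschitz $f$, we have $|\mathbb Ef(W)-\mathbb Ef(s\mathsf N)|\le s^{-2}\sum_r\mathbb E|W_r|^3$ (Goldstein, 2010).

**Lemma C.1.** *Let $W_1,\dots,W_R$ be independent and centered, with variances $s_r^2$ and $\mathbb EW_r^4\le\Lambda s_r^4$, where $\Lambda\ge3$. Put $W=\sum_rW_r$ and $s^2=\sum_rs_r^2$. For every $h_0\in\mathbb R$:*

1. $\mathbb E|W+h_0|\ge s/(2\sqrt\Lambda)$.
2. $\mathbb EW^+\le s/\sqrt{2\pi}+\sqrt\Lambda\max_rs_r$.
3. $\sqrt{2/(\pi R)}\sum_rs_r\le(1+4\Lambda R^{-1/4})\,\mathbb E|W+h_0|$.

*Proof.* We may assume $s>0$. Expanding gives $\mathbb EW^4\le\Lambda s^4$, so Hölder's inequality gives $\mathbb E|W|\ge s/\sqrt\Lambda$. Also $|h_0|\le\mathbb E|W+h_0|$, so $\mathbb E|W|\le2\mathbb E|W+h_0|$. This proves part 1. Part 2 follows from (F3) and $\mathbb E|W_r|^3\le\sqrt\Lambda s_r^3$.

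For part 3, let $I=\{r:s_r\le sR^{-1/4}\}$. Then $\sum_{r\notin I}s_r\le sR^{1/4}$. By Cauchy–Schwarz, the standard deviation of $W_I=\sum_{r\in I}W_r$ is at least $R^{-1/2}\sum_rs_r-sR^{-1/4}$. Jensen's inequality, (F3) and the symmetry of $\mathsf N$ give
$$\mathbb E|W+h_0|\ge\mathbb E|W_I+h_0|\ge\sqrt{\frac2{\pi R}}\sum_rs_r-2\sqrt\Lambda\,sR^{-1/4}.$$
Bounding $s$ by part 1 completes the proof. ∎

**Lemma C.2.** *Let $\zeta$ be a finitely supported random vector. Suppose $\langle h,\psi\rangle\le\mathbb E|\langle h,\zeta\rangle+h_0|$ for all $h$ and $h_0$. Then some function $\chi(\zeta)\in[-1,1]$ has $\mathbb E\chi=0$ and $\mathbb E[\chi\zeta]=\psi$.*

*Proof.* The right side is the support function of the compact convex set of all pairs $(\mathbb E\chi,\mathbb E[\chi\zeta])$. The hypothesis says that $(0,\psi)$ belongs to this set. ∎

### C.2 Proof of Theorem 5.2

Let $G=(V_G,E_G)$ be the regular graph from (F1), and put
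$$m=2|E_G|,\qquad\Delta=12d_G-1,\qquad\gamma=\frac\delta{20\Delta},\qquad\Lambda=\frac{243(4d_G)^4}{\gamma^2}.$$
Implied constants depend only on $d_G$ and $\delta$. We take $m$ sufficiently large. We let $R$ be a sufficiently large perfect square, depending only on $d_G$ and $\delta$, and set $\theta=2^{-R}$.

**Step 1: a conflict graph.** A *view* is a pair $(e,i)$ with $e\in E_G$ and layer $i\in\{0,1\}$. Its nine *tokens* are the triples $(e,i,\alpha)$, where $\alpha$ assigns values in $\mathbb Z_3$ to the endpoints of $e$. Define a graph $\Gamma$ on the $9m$ tokens. Two tokens are adjacent in either of these cases:

- They are in the same layer and disagree at a common vertex.
- They are in different layers, have the same edge $e$, and their assignments differ by a constant on $e$.

Every token has degree $8+12(d_G-1)+3=\Delta$.

An independent set of $\Gamma$ has at most one token per view, and its tokens extend to two maps $g_0,g_1:V_G\to\mathbb Z_3$, one per layer. The coloring $g_1-g_0$ is proper on every edge whose two views are both represented. Thus,
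$$\text{in the unsatisfiable case, independent sets of $\Gamma$ have size at most }(1-\delta/2)m.\tag{9}$$

Let $B$ be an oriented edge–vertex incidence matrix of $\Gamma$. Then $B\mathbf 1=0$. For the indicator vector $\xi$ of a set of tokens,
$$\|B\xi\|_2^2=\Delta\|\xi\|_1-2\,\#\{\text{edges inside the set}\}.\tag{10}$$

**Step 2: a covariance that does not depend on the coloring.** Let $\Pi$ be the orthogonal projection onto vectors that sum to zero within each view. Let $\xi^{\rm ref}$ be the indicator of one uniform token from each view, chosen independently. It has mean $\mathbf 1/9$, centered version $\Pi\xi^{\rm ref}$ and covariance $\Pi/9$.

For tokens $k,l$, define $\pi_{kl}$ as follows.

- In the same layer, $\pi_{kl}$ is the probability that a uniform map $V_G\to\mathbb Z_3$ agrees with both tokens.
- In different layers and on different edges, $\pi_{kl}=1/81$.
- In different layers and on the same edge, $\pi_{kl}=0$ if the tokens are adjacent, and $\pi_{kl}=1/54$ otherwise.

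Put $\Sigma^{\rm col}_{kl}=\pi_{kl}-1/81$ and
$$\Sigma=(1-\gamma)\Sigma^{\rm col}+\gamma\Pi/9.$$
This matrix is computable from $G$ in polynomial time, whether or not $G$ is colorable. It is symmetric and satisfies $\Pi\Sigma=\Sigma$. Each row has $O(1)$ nonzero entries, all bounded by one, so $\|\Sigma\|_{\rm op}=O(1)$.

Each of the $9m\Delta/2$ edges $kl$ of $\Gamma$ contributes $\pi_{kk}+\pi_{ll}-2\pi_{kl}=2/9$ to $\operatorname{tr}(B\Sigma^{\rm col}B^\top)$. By (10), $\operatorname{tr}(B\Pi B^\top)/9=\mathbb E\|B\xi^{\rm ref}\|_2^2\in[0,\Delta m]$. Hence
$$(1-\gamma)\Delta m\le\operatorname{tr}(B\Sigma B^\top)\le\Delta m.\tag{11}$$

Suppose now that $G$ is colorable. Let $\varphi$ be a proper coloring with its three colors permuted uniformly at random. Let $g_0:V_G\to\mathbb Z_3$ be an independent uniform map, and put $g_1=g_0+\varphi$. Let $\xi^{\rm col}$ be the indicator of the tokens $(e,i,g_i|_e)$. Then $\mathbb E[\xi_k^{\rm col}\xi_l^{\rm col}]=\pi_{kl}$, for the following reasons.

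- Each $g_i$ is uniform.
- Different edges share at most one vertex, where $\varphi$ is uniform. The other endpoints carry independent uniform values of $g_0$.
- On a single edge, $\varphi$ is uniform over the six nonconstant assignments.

Let $\xi^{\rm mix}$ equal $\xi^{\rm col}$ with probability $1-\gamma$ and $\xi^{\rm ref}$ otherwise. It has mean $\mathbf 1/9$ and covariance $\Sigma$.

For $\xi=\xi^{\rm ref}$, and for $\xi=\xi^{\rm mix}$ when it exists, we claim that every vector $h$ satisfies
$$\mathbb E\langle h,\Pi\xi\rangle^4\le\Lambda\big(\mathbb E\langle h,\Pi\xi\rangle^2\big)^2.\tag{12}$$
Split the views into at most $4d_G$ groups, each a matching within one layer. Within a group, the selected tokens are independent and uniform under both $\xi^{\rm ref}$ and $\xi^{\rm col}$. The group's contribution to $\langle\Pi h,\xi\rangle$ is thus a sum of independent centered terms, each bounded by the Euclidean norm of $\Pi h$ on its view. Its fourth moment is at most $3\|\Pi h\|_2^4$. Minkowski's inequality bounds the left side of (12) by $3(4d_G)^4\|\Pi h\|_2^4$. The variance is at least $\gamma\|\Pi h\|_2^2/9$, which proves the claim.

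**Step 3: target vectors.** Let $\mathcal F$ be the multiset from (F2), with coordinates indexed by the edges of $\Gamma$. Put $\rho=\lceil\sqrt{(1+\gamma)\Delta m}\,\rceil$. For $\sigma\in\mathcal F$, define
$$y(\sigma)=B^\top\sigma,\qquad T=y^\top\Sigma y,\qquad\psi(\sigma)=\rho^{-1}\Sigma y\;\mathbb I\{T\le\rho^2\}.$$
Then $\|y\|_\infty\le\Delta$, $\Pi\psi=\psi$ and $\|\psi\|_2=O(1)$.

For uniform $\sigma$, $\mathbb ET$ is the trace in (11). Four-wise independence gives $\operatorname{Var}T\le2\|B\Sigma B^\top\|_F^2=O(m)$. On the event $\{T>\rho^2\}$ we have $T-\mathbb ET>\gamma\Delta m$, and therefore
$$T\le(1+\gamma^{-1})\frac{(T-\mathbb ET)^2}{\gamma\Delta m}.$$
So $\mathbb E[T\,\mathbb I\{T>\rho^2\}]=O(1)$. For large $m$,
$$\mathbb E_\sigma\langle y,\psi\rangle\ge\frac{(1-\gamma)\Delta m-O(1)}\rho\ge(1-2\gamma)\sqrt{\Delta m}.\tag{13}$$

**Step 4: the instance.** Put $M=Rm$. The classes are class 1 and $R$ disjoint copies of the tokens, so $K=9M+1$. Vectors on the tokens are extended by zero to class 1, and $\Pi$ acts on each copy. Set $a=0$, $b_1=1$, and $b_k=1/M$ on tokens. Let $\bar q$ be uniform on the tokens.

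Fix a rational $\beta$ with $1-2\gamma\le\beta\sqrt{\pi/2}\le1-\gamma$. There is a decision-maker for each $z=(\sigma^1,\dots,\sigma^R)\in\mathcal F^R$, and one more, denoted $\circ$. Their data are
$$p_z=\frac\theta2\Big(\bar q+\frac{\psi_z}M\Big),\qquad\psi_z=\frac\beta{\sqrt R}\big(\psi(\sigma^1),\dots,\psi(\sigma^R)\big),\qquad p_\circ=\frac\theta2(\bar q+e_1).$$
The instance is rational, and it is computable in polynomial time because $R$ is constant. Relevance holds because $\|p_\circ\|_1=\theta$, while the entries of each $p_z$ sum to $\theta/2$.

**Step 5: the data are always compatible.** Let $\xi=(\xi^1,\dots,\xi^R)$ consist of independent copies of $\xi^{\rm ref}$. Each block $\psi_z^r$ is fixed by $\Pi$ and has norm $O(R^{-1/2})$, which is at most $1/(6\sqrt\Lambda)$ for large $R$. By (12) and part 1 of Lemma C.1, applied to a single summand,
$$\langle h,\psi_z^r\rangle\le\frac{\|\Pi h\|_2}{6\sqrt\Lambda}\le\mathbb E|\langle h,\Pi\xi^r\rangle+h_0|.$$
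Lemma C.2 gives $\chi_{zr}(\xi^r)\in[-1,1]$ with $\mathbb E\chi_{zr}=0$ and $\mathbb E[\chi_{zr}\xi^r]=\psi_z^r$. By independence, $f_z=\prod_r(1+\chi_{zr})\in[0,2^R]$ satisfies $\mathbb E[f_z\xi/M]=\bar q+\psi_z/M$.

With probability $\frac12$, take $q=\xi/M$ and $d_z=\theta f_z$. Otherwise take $q=e_1$ and $d_z=0$. Let $d_\circ=\theta$ throughout. This regular model generates $p$.

**Step 6: the satisfiable case.** Let $\xi$ consist of $R$ independent copies of $\xi^{\rm mix}$. Now $\Sigma$ is positive semidefinite. For $h=(h^1,\dots,h^R)$, Cauchy–Schwarz, (12) and part 3 of Lemma C.1 give
$$\langle h,\psi_z\rangle\le\frac\beta{\sqrt R}\sum_r\sqrt{(h^r)^\top\Sigma h^r}\le(1-\gamma)(1+4\Lambda R^{-1/4})\,\mathbb E|\langle h,\Pi\xi\rangle+h_0|.$$
The prefactor is at most one for large $R$. Lemma C.2 gives $\chi_z(\xi)\in[-1,1]$ with $\mathbb E\chi_z=0$ and $\mathbb E[\chi_z\xi]=\psi_z$.

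With probability $\theta$, take $q=\xi/M$, $d_z=(1+\chi_z)/2$ and $d_\circ=\frac12$. Otherwise take $q=e_1$, $d_z=0$ and $d_\circ=\theta/(2-2\theta)$. This regular model generates $p$ and has $\eta_1=1-\theta$.

**Step 7: the unsatisfiable case.** Let $y_z$ equal $(y(\sigma^1),\dots,y(\sigma^R))$ on the tokens and $-2\Delta$ on class 1. Write $\mathbb E_z$ for the average over $\mathcal F^R$, and put $F=\sqrt{\Delta/(2\pi M)}\ge K^{-1/2}$. Since $y(\sigma)\perp\mathbf 1$, (13) gives
$$\mathbb E_z\langle y_z,p_z\rangle\ge\frac\theta{2M}\,\beta\sqrt R\,(1-2\gamma)\sqrt{\Delta m}\ge(1-4\gamma)\theta F.\tag{14}$$

Let $\xi$ be the indicator of any $M$ tokens. Removing one endpoint of each edge inside this set leaves an independent set in the $R$ copies of $\Gamma$. By (9), the set therefore contains at least $\delta M/2$ edges. By (10), $\sum_r\|B\xi^r\|_2^2\le(\Delta-\delta)M$.

Under $\mathbb E_z$, the variables $\langle\sigma^r,B\xi^r\rangle$ are independent and centered. Their variances are $\|B\xi^r\|_2^2=O(m)$, and their fourth moments are at most three times their squared variances. For large $R$, part 2 of Lemma C.1 gives
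$$\mathbb E_z\langle y_z,\xi/M\rangle^+\le\Big(\sqrt{1-20\gamma}+O(R^{-1/2})\Big)F\le(1-9\gamma)F.\tag{15}$$

Every vertex of $Q$ has the form $q=q_1e_1+\xi'/M$, where $\xi'$ is the indicator of $(1-q_1)M$ tokens. Extend this set to $M$ tokens, with indicator $\xi$. Then $\|\xi'/M-(1-q_1)\xi/M\|_1\le2q_1$. Since $y_z$ is $-2\Delta$ on class 1 and at most $\Delta$ in absolute value elsewhere,
$$\langle y_z,q\rangle\le(1-q_1)\langle y_z,\xi/M\rangle.$$
Together with (15), this shows
$$\mathbb E_z\langle y_z,q\rangle^+\le(1-9\gamma)F(1-q_1)$$
at every vertex. By convexity, the same inequality holds on all of $Q$. Any model that generates $(\eta,p')$ has $\langle y_z,p_z'\rangle\le\mathbb E\langle y_z,q(U)\rangle^+$, so
$$\mathbb E_z\langle y_z,p_z'\rangle\le(1-9\gamma)F(1-\eta_1).\tag{16}$$

Set $c=\gamma\theta/(3\Delta)$, and suppose $\max_z\tau(p_z,p_z')\le c/\sqrt K$. Since $y_z/(3\Delta)\in\mathcal Y$, (5) gives $\langle y_z,p_z-p_z'\rangle\le\gamma\theta F$. Combining this with (14) and (16) yields
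$$1-\eta_1\ge\frac{1-5\gamma}{1-9\gamma}\,\theta\ge(1+4\gamma)\theta\ge\theta+c.\qquad∎$$
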